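# Universality of the Hyperplane Volume: Isotropic Priors on Two Convex Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The *large volume principle* ranks a partition by the prior probability of the hypotheses that produce it. This probability depends on a hypothesis space, which in clustering must be chosen without labels. We determine, up to a constant factor in the exponent, how large the best choice can make it when the clusters are two disjoint compact convex sets and both must be labeled correctly in their entirety. We allow every *isotropic prior*, that is, every measurable random classifier that is defined in all dimensions and whose law depends only on pairwise distances. Let $\mathcal V$ be the probability that a random oriented hyperplane meeting the convex hull of the data labels the clusters correctly. We prove three statements, with absolute constants $c,C>0$. First, no isotropic prior labels the clusters correctly with probability above $\mathcal V^{c}$, even if it is tuned to them. Second, a Gaussian kernel of an explicit, cluster-dependent width achieves at least $\mathcal V^{C}$. Third, $\log(1/\mathcal V)$ is determined up to constant factors by the logarithm of the inverse relative margin, a local Gaussian width and a local packing number.

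**Keywords:** discriminative clustering, large volume principle, kernel selection, Gaussian noise stability, metric entropy

## 1. Introduction

Discriminative clustering judges a partition by how well a classifier can realize it. *Maximum margin clustering* (Xu et al., 2005) uses the margin of the classifier. *Maximum volume clustering* (MVC; Niu et al., 2013) follows the *large volume principle* (Vapnik, 1982; El-Yaniv et al., 2008) and uses the volume of the set of all hypotheses that realize the partition.

Volume enters this theory as a substitute for the *power* of a partition, which is its probability under a prior on hypotheses (Vapnik, 1998). The substitution leaves a basic question unanswered. Vapnik measured sets of hyperplanes, MVC measures orthants of an ellipsoid built from a similarity matrix, and infinitely many other priors are possible. Niu et al. (2013) leave the choice of that matrix as an open problem. Is a small volume a property of the partition, or could a better prior have given the same partition a large power?

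We answer this question for two disjoint compact convex clusters, in the infinite sample limit where the data fill both of them. The competing priors are all measurable random classifiers that are defined in every dimension and respect Euclidean geometry. They need not be Gaussian or smooth, and their decision regions need not be convex. We establish two results:

- A *universality theorem*. If hyperplanes give the partition volume $\mathcal V$, then every such prior gives it power at most $\mathcal V^{c}$, and a Gaussian kernel of suitable width gives it power at least $\mathcal V^{C}$. The exponents do not depend on the dimension, the shapes or the margin.
- A *volume formula*. It expresses $\log(1/\mathcal V)$, up to absolute constant factors, through the margin and two local measures of the clusters.

For convex clusters, the logarithm of the hyperplane volume is therefore the right scale for the best power that any isotropic prior can provide. The margin has no such property (Remark 7).

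Section 2 reviews volume and power. Section 3 states the universality theorem, and Section 4 gives the volume formula and the results behind both. Section 5 discusses related works, and Section 6 concludes. The proofs are in the appendices.

## 2. Volume and Power

Given points $x_1,\ldots,x_n$ and a positive-definite matrix $Q$, MVC uses the hypothesis space $\{\boldsymbol h:\boldsymbol h^\top Q\boldsymbol h\le1\}$. The volume of a labeling $\boldsymbol y$ is the fraction of this ellipsoid on which $\operatorname{sign}(\boldsymbol h)=\boldsymbol y$. Since orthants are cones, this fraction equals
$$\Pr\{\operatorname{sign}(\boldsymbol h)=\boldsymbol y\},\qquad \boldsymbol h\sim N(0,Q^{-1}). \tag{1}$$
When $Q^{-1}$ is a kernel matrix, (1) is the probability that the sign of a Gaussian field produces $\boldsymbol y$. We will replace that sign by a general random classifier.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm, $B$ for the unit ball and $B(y,r)=y+rB$. The standard Gaussian measure is $\gamma$, the vector $g$ has law $\gamma$, and $\Phi$ and $\varphi$ are the standard normal distribution function and density. The *Gaussian width* of a set is $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, with $w(\emptyset)=0$. The *packing number* $M(S,\lambda)$ is the largest size of a $\lambda$-separated subset of $S$, meaning one with pairwise distances at least $\lambda$.

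## 3. Universality

In this section, we define the competing priors and compare them with hyperplanes.

### 3.1 Basic Formulation

Let $K_1,K_2\subset\mathbb R^d$ be disjoint nonempty compact convex sets. They may have empty interiors. Put $K=K_1\cup K_2$, and regard $\mathbb R^d$ as a subspace of $\mathbb R^\infty=\bigcup_N\mathbb R^N$.

**Definition 1 (Isotropic Prior)** *An isotropic prior is a random function $f:\mathbb R^\infty\to\{-1,+1\}$, jointly measurable on each $\mathbb R^N$, such that the law of $(f(x_1),\ldots,f(x_n))$ depends only on the distances $|x_i-x_j|$.*

Examples include the signs of Gaussian fields with Gaussian, Laplacian or Matérn kernels of any width. So are measurable classifiers applied to the outputs of such fields, and all mixtures of these.

By Fubini's theorem and the continuity of translation in $L^1$, every isotropic prior satisfies
$$\Pr\{f(x)\ne f(x')\}\to0\quad\text{as }|x-x'|\to0. \tag{2}$$
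Let $\Omega^\pm(S)$ be the event that $f=\pm1$ on a countable dense subset of $S$. By (2), the choice of the subset changes this event only by a null set.

**Definition 2 (Power)** *The power of the partition under $f$ is $\mathcal P_f=\Pr\{\Omega^+(K_1)\cap\Omega^-(K_2)\}$.*

Suppose that samples are drawn independently from a distribution with support $K$. The prior probability of their correct labeling then decreases almost surely to $\mathcal P_f$. For kernel priors, $\mathcal P_f$ is thus the infinite sample limit of the volume (1).

**Definition 3 (Hyperplane Volume)** *Let $\operatorname{gap}(g)=\min_{x\in K_1}\langle g,x\rangle-\max_{y\in K_2}\langle g,y\rangle$. The hyperplane volume of the partition is*
$$\mathcal V=\frac{\mathbb E\,[\operatorname{gap}(g)]_+}{2w(K)}.$$

To interpret $\mathcal V$, draw an oriented hyperplane from the motion-invariant measure, conditioned on meeting the convex hull of $K$. Then $\mathcal V$ is the probability that $K_1$ lies on its positive side and $K_2$ on its negative side. In particular, $0<\mathcal V\le1/2$.

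### 3.2 Main Theorem

Let $\theta=\operatorname{dist}(K_1,K_2)$ and $\Delta=\operatorname{diam}(K)$, and put $\sigma_0=40\Delta\,w(K)/\theta$.

**Theorem 4 (Universality Theorem)** *There are absolute constants $c,C>0$ such that the following holds for every $d$ and all disjoint nonempty compact convex sets $K_1,K_2\subset\mathbb R^d$.*

1. *Every isotropic prior satisfies $\mathcal P_f\le\mathcal V^{c}$.*
2. *Some isotropic prior satisfies $\mathcal P_f\ge\mathcal V/e$.*
3. *For every $\sigma\in[\sigma_0,2\sigma_0]$, the sign of the centered Gaussian field with kernel $\exp(-|x-x'|^2/2\sigma^2)$ satisfies $\mathcal P_f\ge\mathcal V^{C}$.*

The prior in the first statement may be designed with full knowledge of the two clusters.

**Remark 5** Convexity, isotropy and the infinite sample limit are all needed. Two concentric circles have $\mathcal V=0$ but positive power under a Gaussian kernel. A fixed separating hyperplane is a non-isotropic prior of power one. On $n$ distinct points, a very narrow kernel gives every labeling probability close to $2^{-n}$, however small $\mathcal V$ is.

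### 3.3 Consequences for Clustering

Consider a finite family $\mathcal Y$ of partitions of a bounded data set into two nonempty parts with disjoint closed convex hulls. For $\boldsymbol y\in\mathcal Y$, evaluate $\mathcal V(\boldsymbol y)$ and $\mathcal P^*(\boldsymbol y)=\sup_f\mathcal P_f$ on these hulls, where $f$ ranges over isotropic priors.

**Corollary 6** *If $\hat{\boldsymbol y}$ maximizes $\mathcal V$ over $\mathcal Y$, then*
$$\log\frac1{\mathcal P^*(\hat{\boldsymbol y})}\le C\min_{\boldsymbol y\in\mathcal Y}\log\frac1{\mathcal P^*(\boldsymbol y)}.$$

Indeed, Theorem 4 gives $\mathcal P^*(\hat{\boldsymbol y})\ge\mathcal V(\hat{\boldsymbol y})^C\ge\mathcal V(\boldsymbol y)^C\ge\mathcal P^*(\boldsymbol y)^{C/c}$. Maximizing the hyperplane volume involves no kernel, yet it approximately solves the joint optimization over these partitions and all isotropic priors.

**Remark 7** Corollary 6 fails for the margin. Let $d\ge5$ and let $v$ be a unit vector. Take three clouds in $\mathbb R^d$: the ball $B$, the segment from $2v$ to $\sqrt d\,v$, and the point $(\sqrt d+1/2)v$.

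Cutting off the ball gives $\theta=1$. A separating direction must satisfy $2|\langle g,v\rangle|>|g|$, so $\mathcal V\le e^{-cd}$, and every isotropic prior has exponentially small power. Cutting off the point gives only $\theta=1/2$. However, its gap is $\langle g,v\rangle/2$ whenever $\sqrt d\langle g,v\rangle\ge|g|$, so $\mathcal V\ge c/\sqrt d$. The margin prefers the first partition and loses a factor of order $d/\log d$ in the exponent.

## 4. Volume Approximation

We prove Theorem 4 by comparing both $\mathcal V$ and $\mathcal P_f$ with one geometric quantity.

### 4.1 Definitions

**Definition 8 (Separation Complexity)** *For $i\in\{1,2\}$ and $r\ge\theta$, the front of $K_i$ at resolution $r$ is the compact convex set*
$$F_i(r)=\Big\{x\in K_i:\ \operatorname{dist}\Big(\frac{x+x'}2,K_{3-i}\Big)\le r\text{ for some }x'\in K_i\Big\}.$$
*The local width and the front entropy are*
$$\omega=\sup_{i,\ y\in K_{3-i},\ r>0}\frac{w(K_i\cap B(y,r))}{r},\qquad u=\sup_{i,\ r\ge\theta}\log M(F_i(r),256r).$$
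*The separation complexity is $\Gamma=1+\log(\Delta/\theta)+\omega^2+u$.*

The terms describe three obstacles to separation. The gap may be narrow relative to the data. One cluster may extend in many directions close to the other. Finally, one cluster may have many long chords whose midpoints nearly touch the other.

### 4.2 Theoretical Results

Up to constants, these are the only obstacles.

**Theorem 9 (Volume Formula)** *For all disjoint nonempty compact convex sets $K_1,K_2\subset\mathbb R^d$,*
$$c\,\Gamma\le\log(1/\mathcal V)\le C\,\Gamma.$$

The main work is to show that a nonlinear prior cannot avoid any of the three. The first lemma handles the local width.

**Lemma 10** *There is an absolute constant $c_0>0$ with the following property. Let $S\subset\mathbb R^d$ be a nonempty finite set of unit vectors, and let $G$ be an $N\times d$ standard Gaussian matrix. For every Borel set $A\subset\mathbb R^N$ with $\gamma(A)\le\Phi(s)$,*
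$$\Pr\{GS\subset A\}\le\exp\Big(-\tfrac12\big[c_0(w(S)-1)-s\big]_+^2\Big).$$

This lemma sees only one scale, whereas the front entropy can accumulate over arbitrarily many. The next two lemmas treat all scales together. The first turns a packing of a convex set into a measure that is spread out at every scale. The second shows that a prior which is constant on such a set rarely changes sign just beside it.

**Lemma 11** *Let $F\subset\mathbb R^d$ be compact and convex, with $M=M(F,\lambda)\ge2$. There are $\beta>0$ and a probability measure $\pi$ on $F$ such that independent $q,q'\sim\pi$ satisfy*
$$\Pr\{|q-q'|\le s\}\le M^{-1/4}(32s/\lambda)^{4\beta}\quad\text{for all }s>0.$$

**Lemma 12** *Let $\pi$ be a probability measure on a compact convex set $L\subset\mathbb R^d$, and let $\eta,\beta,r>0$. Suppose that independent $q,q'\sim\pi$ satisfy $\Pr\{|q-q'|\le s\}\le\eta\,(s/4r)^{4\beta}$ for all $s>0$. Then, for every isotropic prior $f$ and every unit vector $v\perp\mathbb R^d$,*
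$$\int\Pr\{\Omega^+(L),\ f(q+rv)=-1\}\,d\pi(q)\le2\sqrt\eta.$$

The idea is that averaging over random placements of $L$ produces a smooth density, even when $f$ is very irregular. This density vanishes on $\{f=-1\}$, and so do its derivatives. Hence very little mass can diffuse into that set.

The lemmas yield an upper bound, which a geometric argument matches from below.

**Theorem 13** *In the setting of Theorem 4, every isotropic prior satisfies $\mathcal P_f\le e^{-c\Gamma}$.*

**Theorem 14** *In the setting of Theorem 4, $\mathcal V\ge e^{-C\Gamma}$. The Gaussian kernel priors of that theorem satisfy $\mathcal P_f\ge e^{-C\Gamma}$, and some isotropic prior satisfies $\mathcal P_f\ge\mathcal V/e$.*

These two theorems imply the main results. They give $e^{-C\Gamma}\le\mathcal V\le e^{1-c\Gamma}$. Since also $\mathcal V\le1/2$, decreasing $c$ gives $\mathcal V\le e^{-c\Gamma}$, which proves Theorem 9. Replacing $\Gamma$ by $\log(1/\mathcal V)$ in Theorems 13 and 14 then proves Theorem 4.

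## 5. Related Works

We now compare these results with the closest earlier work and identify the borrowed ideas.

### 5.1 Volume and Margin

El-Yaniv et al. (2008) and Niu et al. (2013) fix an ellipsoid and approximate its orthant volumes by a Rayleigh quotient. Herbrich and Graepel (2002) bound the volume of a version space from below in terms of the margin. These works concern a given prior. Theorem 4 bounds the power of all isotropic priors from above, and we know of no earlier bound of this kind that is tight in the exponent for every pair of convex clusters. The invariant hyperplane measure and the Poisson hyperplane process used for its second statement are classical (Schneider and Weil, 2008).

### 5.2 Gaussian Noise Stability

Among sets of given measure, half-spaces maximize the probability of containing two positively correlated Gaussian vectors (Borell, 1985). Isaksson and Mossel (2012) extended this to exchangeable families, and Neeman (2014) to arbitrary nonnegative correlations.

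The proof of Lemma 10 is Neeman's argument, which builds on Mossel and Neeman (2015), written in a martingale form like that of Eldan (2015). Our modification is to dominate correlations of either sign by a nonnegative correlation matrix. We use it only for the term $\omega^2$, which is at most $d$, while $\log(1/\mathcal V)$ is unbounded in each dimension.

The smoothing behind Lemma 12 is akin to the regularity of integrals over random planes (Falconer, 1980). Here it is combined with the vanishing of derivatives, and the resulting bound is independent of the dimension.

### 5.3 Width and Entropy

Bandeira et al. (2014) showed that the Gaussian width of the normalized differences between two convex sets governs whether a random *linear* map keeps them disjoint. Their work builds on Gordon (1988) and Amelunxen et al. (2014), and we use the same cone of differences in Appendix D. Kuelbs and Li (1993) linked Gaussian small ball probabilities to metric entropy. Mourtada (2023) characterized the Wills functional by local widths and covering numbers. Theorem 9 is a result of this type for the measure of separating hyperplanes.

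## 6. Conclusions

For two disjoint compact convex clusters, the hyperplane volume determines the best power among isotropic priors, up to a constant factor in the exponent. A Gaussian kernel of suitable width attains that order, and the volume formula identifies the geometry responsible for it.

Three questions remain. First, our exponent $c$ is small and has not been optimized. We do not know whether $\mathcal P_f\le C\mathcal V$ always holds. Second, the proof uses extra dimensions, so it does not cover priors that exist only on $\mathbb R^d$. Nor does it cover sample-dependent hypothesis spaces such as those built from graph Laplacians. Third, nonlinear priors are indispensable for non-convex clusters, and it would be valuable to find the quantity that replaces $\mathcal V$ there.

## Appendix A. Standard Facts

We use the following published results.

**(F1)** If $\psi$ is 1-Lipschitz, then $\mathbb Ee^{t(\psi(g)-\mathbb E\psi(g))}\le e^{t^2/2}$ for all real $t$ (Boucheron et al., 2013, Theorem 5.5). Hence each tail at distance $s$ from the mean has probability at most $e^{-s^2/2}$. The expected maximum of $n$ such functions exceeds their largest mean by at most $\sqrt{2\log n}$.

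**(F2)** Let $X,Y$ be centered processes on a finite set, with $Y$ Gaussian. If $\|X_i-X_j\|_{\psi_2}\le\|Y_i-Y_j\|_2$ for all $i,j$, where $\|\cdot\|_{\psi_2}$ is the subgaussian norm, then $\mathbb E\max X_i\le C\,\mathbb E\max Y_i$. If $X$ is Gaussian and $\|X_i-X_j\|_2\le\|Y_i-Y_j\|_2$, the conclusion holds with $C=1$. These are the Talagrand and Sudakov–Fernique inequalities (Vershynin, 2018, Sections 8.6 and 7.2).

**(F3)** For an $m\times d$ standard Gaussian matrix $G$ and a set $S$ of unit vectors,
$$\mathbb E\sup_{t\in S}\big||Gt|-\sqrt m\big|\le C\,\mathbb E\sup_{t\in S}|\langle g,t\rangle|$$
(Vershynin, 2018, Theorem 9.1.1).

**(F4)** A convex body $H\subset\mathbb R^m$ satisfies $\operatorname{vol}(H-H)\le4^m\operatorname{vol}(H)$ (Rogers and Shephard, 1957). An origin-symmetric convex body $D\subset\mathbb R^m$ and its polar satisfy $\operatorname{vol}(D)\operatorname{vol}(D^\circ)\ge c^m\operatorname{vol}(B)^2$ (Bourgain and Milman, 1987).

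**(F5)** The gradient of a weakly differentiable function vanishes almost everywhere on the zero set of that function (Gilbarg and Trudinger, 2001, Lemma 7.7). By iteration, so do all derivatives of order at most $k$ of a function in the Sobolev space $H^k$.

We also use an elementary observation. If $G$ is $N\times d$ with independent $N(0,1/N)$ entries and $N\ge d$, then
$$G=UW,\qquad U\text{ a linear isometry},\qquad W=(G^\top G)^{1/2}\to I\ \text{ in probability as }N\to\infty. \tag{3}$$

## Appendix B. Proofs of the Lemmas in Section 4.2

### B.1 Proof of Lemma 10

Write $S=\{t_1,\ldots,t_k\}$ and put
$$\rho_{ij}=\langle t_i,t_j\rangle,\qquad\tilde\rho_{ij}=(1+\rho_{ij}^2)/2\ge|\rho_{ij}|.$$
By the Schur product theorem, $\tilde\rho$ is a correlation matrix. Let $Y\sim N(0,\tilde\rho)$, and let $J$ be its distribution function.

**Step 1.** We claim that every Borel function $\phi:\mathbb R^N\to[0,1]$ with $\int\phi\,d\gamma=\Phi(b_0)$ satisfies
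$$\mathbb E\,J\big(\Phi^{-1}(\phi(Gt_1)),\ldots,\Phi^{-1}(\phi(Gt_k))\big)\le J(b_0,\ldots,b_0). \tag{4}$$
The function $J\circ\Phi^{-1}$ extends to $[0,1]^k$ and is 1-Lipschitz in each coordinate. By approximation in $L^1(\gamma)$, we may assume that $\phi$ is smooth, has bounded derivatives and takes values in $[\varepsilon,1-\varepsilon]$. Both sides of (4) are then continuous in the $t_i$. After enlarging $d$, we may also assume that the $t_i$ are linearly independent, so that $\tilde\rho$ is nonsingular.

Denote partial derivatives by subscripts. Then
$$J_i(b)=\varphi(b_i)\Pr\{Y_j-\tilde\rho_{ij}Y_i\le b_j-\tilde\rho_{ij}b_i\text{ for all }j\ne i\}.$$
Differentiating gives $J_{ij}\ge0$ for $j\ne i$, and
$$J_{ii}+b_iJ_i=-\sum_{j\ne i}\tilde\rho_{ij}J_{ij}.$$

Let $(G_\tau)_{0\le\tau\le1}$ be a matrix Brownian motion with $G_1=G$. Define $b_i(\tau)$ by $\Phi(b_i(\tau))=\mathbb E[\phi(Gt_i)\mid G_\tau]$. Since this is a martingale, Itô's formula gives
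$$db_i=\langle a_i,dG_\tau t_i\rangle+\tfrac12b_i|a_i|^2\,d\tau$$
for bounded adapted vectors $a_i$. The drift of $J(b(\tau))$ is therefore
$$\frac12\sum_ib_iJ_i|a_i|^2+\frac12\sum_{i,j}J_{ij}\rho_{ij}\langle a_i,a_j\rangle
=\frac12\sum_{i<j}J_{ij}\Big(2\rho_{ij}\langle a_i,a_j\rangle-\tilde\rho_{ij}\big(|a_i|^2+|a_j|^2\big)\Big)\le0.$$
This proves (4). Taking $\phi=1_A$ yields $\Pr\{GS\subset A\}\le\Pr\{\max_iY_i\le s\}$.

**Step 2.** We have
$$\mathbb E(Y_i-Y_j)^2=1-\rho_{ij}^2\ge\tfrac12\min_\pm|t_i\pm t_j|^2.$$
The centered process $X_i=|\langle g,t_i\rangle|-\sqrt{2/\pi}$ satisfies $|X_i-X_j|\le\min_\pm|\langle g,t_i\pm t_j\rangle|$. Hence (F2) gives $\mathbb E\max_iY_i\ge c_0(w(S)-1)$. Applying (F1) to $\max_iY_i$ finishes the proof. ■

### B.2 Proof of Lemma 11

Rescale so that $\lambda=1$. Let $\mathcal A$ be a largest 1-separated subset of $F$ of diameter at most 4. Write its size as $a=2^\alpha$. Convexity gives $a\ge2$.

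**Step 1.** For $s\ge1$, contract $F$ by the factor $1/s$ toward one of its points. This shows that an $s$-separated subset of $F$ of diameter at most $4s$ has at most $a$ points. Every subset of $F$ of diameter at most $4s$ is thus a union of at most $a$ sets of diameter at most $2s$.

By induction on $l\ge1$, a 1-separated subset of $F$ of diameter at most $2^{l+1}$ has at most $a^l$ points. Consequently, a ball of radius $s\ge1$ contains at most $(2s)^\alpha$ points of any 1-separated subset of $F$.

**Step 2.** Let $X_0$ be uniform on a 1-separated subset of $F$ of size $M$. Let $X_1,X_2,\ldots$ be uniform on $\mathcal A$, with all variables independent. Define $\pi$ as the law of
$$q=\frac{15}{16}\sum_{l\ge0}16^{-l}X_l\in F.$$
If two such sequences first differ at index $l$, then
$$|q-q'|\ge16^{-l}\Big(\frac{15}{16}|X_l-X_l'|-\frac14\Big)\ge\frac{16^{-l}}2|X_l-X_l'|.$$

For $s\ge1/2$, the event $|q-q'|\le s$ forces $|X_0-X_0'|\le2s$. By Step 1, its probability is at most
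$$\min\{1,(4s)^\alpha/M\}\le M^{-1/4}(4s)^{\alpha/4}.$$
For $s<1/2$, it forces $X_l=X_l'$ for all $l<\log_{16}(1/2s)$. Its probability is then at most
$$M^{-1}a^{1-\log_{16}(1/2s)}=M^{-1}(32s)^{\alpha/4}.$$
The lemma follows with $\beta=\alpha/16$. ■

### B.3 Proof of Lemma 12

By isotropy, we may translate $L$ and restrict to its span, so that $0$ is an interior point of $L\subset\mathbb R^d$. Fix $\tau\in(1/2,1)$, and let $\pi_\tau$ be the image of $\pi$ under multiplication by $\tau$. It satisfies the hypothesis with $2r$ in place of $4r$.

Let $G\in\mathbb R^{N\times d}$ and $Z\in\mathbb R^N$ have independent $N(0,1/N)$ entries, and let $q,q'\sim\pi_\tau$. All of these are independent of each other and of $f$.

**Step 1.** Fix a realization of $f$ on $\mathbb R^N$ and a radius $R$. Put $D=\{f=-1\}$ and define
$$\chi_G(y)=1\{|y|\le R,\ f(y+Gx)=+1\text{ for }\pi_\tau\text{-almost every }x\},\qquad\mu(z)=\mathbb E_{G,q}\,\chi_G(z-Gq).$$
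By Fubini's theorem, $\int_D\mu=0$. Thus the nonnegative function $\mu\in L^1\cap L^2$ vanishes almost everywhere on $D$.

**Step 2.** Use the unitary Fourier transform, and write $a=|\xi|^2/2N$. Let $\Psi(\xi)^2=\mathbb E_G|\hat\chi_G(\xi)|^2$, so that $\int\Psi^2\le\operatorname{vol}(RB)$. The Cauchy–Schwarz inequality gives
$$|\hat\mu(\xi)|^2\le\Psi(\xi)^2\,\mathbb E_G\big|\mathbb E_qe^{-\mathrm i\langle\xi,Gq\rangle}\big|^2=\Psi(\xi)^2\,\mathbb Ee^{-a|q-q'|^2}.$$
Let $j=\lfloor\beta\rfloor$. The hypothesis on $\pi_\tau$ implies
$$\mathbb Ee^{-a|q-q'|^2}=\int_0^\infty\Pr\{a|q-q'|^2\le t\}\,e^{-t}\,dt\le\eta\,(4ar^2)^{-2\beta}(2j+2)!.$$
Since $(2j+2)!\le4^{j+1}((j+1)!)^2\le4\cdot16^j(j!)^2$, we obtain
$$|\hat\mu(\xi)|\le2\sqrt\eta\;j!\,(ar^2)^{-\beta}\,\Psi(\xi). \tag{5}$$
In particular, $\mu\in H^{2j}$. By (F5), all its derivatives of order at most $2j$ vanish almost everywhere on $D$.

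**Step 3.** The function $\mu_r(z)=\mathbb E_Z\,\mu(z-rZ)$ has Fourier transform $e^{-ar^2}\hat\mu$. Define $\nu$ by
$$\hat\nu=\Big(e^{-ar^2}-\sum_{l=0}^j\frac{(-ar^2)^l}{l!}\Big)\hat\mu.$$
The subtracted sum is a differential operator of order $2j$ applied to $\mu$. Hence $\nu=\mu_r$ almost everywhere on $D$.

For $x>0$, the alternating Taylor remainders satisfy
$$\Big|e^{-x}-\sum_{l=0}^j\frac{(-x)^l}{l!}\Big|\le\frac{\min\{x^j,x^{j+1}\}}{j!}\le\frac{x^\beta}{j!}.$$
With (5), this gives $\|\nu\|_2\le2\sqrt{\eta\operatorname{vol}(RB)}$. Setting $R'=R+\sqrt R$, we conclude that
$$\int_{D\cap R'B}\mu_r\le2\sqrt{\eta\operatorname{vol}(RB)\operatorname{vol}(R'B)}. \tag{6}$$

**Step 4.** Now average over $f$. For $|y|\le R$, the event $\Omega^+(y+\tau GL)$ almost surely implies $\chi_G(y)=1$. By translation invariance, the expectation of the left side of (6) is at least
$$\operatorname{vol}(RB)\Big(\Pr\{\Omega^+(\tau GL),\ f(Gq+rZ)=-1\}-\Pr\{|Gq+rZ|>\sqrt R\}\Big).$$
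Letting $R\to\infty$ with $N$ fixed yields
$$\Pr\{\Omega^+(\tau GL),\ f(Gq+rZ)=-1\}\le2\sqrt\eta.$$

Write $G=UW$ as in (3). The projection of $Z$ onto the range of $U$ tends to zero in probability, and $|Z|\to1$. The pair $(\tau GL,\,Gq+rZ)$ is therefore congruent to $(\tau WL,\,q+rv+\delta_N)$, where $\delta_N\to0$ in probability. Since $\tau L$ lies in the interior of $L$, we have $\tau WL\subset L$ with probability tending to one.

By (2), letting $N\to\infty$ gives $\Pr\{\Omega^+(L),f(q+rv)=-1\}\le2\sqrt\eta$ for $q\sim\pi_\tau$. Finally, let $\tau\to1$ and use (2) again. ■

## Appendix C. Proof of Theorem 13

We treat the three terms of $\Gamma$ separately. Replacing $f$ by $-f$ exchanges the roles of the clusters, so it suffices to consider $i=1$.

**Step 1 (front entropy).** We show that, for $r\ge\theta$ and $M=M(F_1(r),256r)$,
$$\mathcal P_f\le5M^{-1/16}. \tag{7}$$
We may assume that $M\ge2$, so that $\operatorname{diam}(K_1)\ge256r$. Put $L=K_1/2$.

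Let $z=x/2$ with $x\in F_1(r)$. There are $x'\in K_1$ and $y\in K_2$ with $|z+x'/2-y|\le r$. Because $K_1$ is convex and has diameter above $4r$, we can move $x'$ within $K_1$ until equality holds. Then $y=z+x'/2+rv_0$ for a unit vector $v_0\in\mathbb R^d$. Convexity gives $L+x'/2\subset K_1$, so translation invariance yields
$$\mathcal P_f\le\Pr\{\Omega^+(L),\ f(z+rv_0)=-1\}.$$

Choose orthonormal vectors $v_1,\ldots,v_k\perp\mathbb R^d$. The variables $f(z+rv_l)$, $0\le l\le k$, are exchangeable. The probability that only the first of them equals $-1$ is thus at most $1/(k+1)$. Therefore
$$\mathcal P_f\le\frac1k+k\Pr\{\Omega^+(L),\ f(z+rv_1)=-1\}.$$

This holds for every $z\in F_1(r)/2$. Apply Lemma 11 to that set with $\lambda=128r$, and integrate over $z\sim\pi$. Lemma 12 with $\eta=M^{-1/4}$ gives $\mathcal P_f\le1/k+2kM^{-1/8}$. Taking $k=\lceil M^{1/16}\rceil$ proves (7), and hence $\mathcal P_f\le5e^{-u/16}$.

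**Step 2 (margin).** We show that $\mathcal P_f\le C(\theta/\Delta)^{1/32}$. We may assume that $\Delta\ge3\theta$.

Let $x_0\in K_1$ and $y_0\in K_2$ be at distance $\theta$. By the triangle inequality, one cluster, say $K_1$, contains a segment of length $\ell\ge\Delta/3$ starting at its point of this pair. Let $v$ be the unit direction of that segment. Put $I[a,b]=x_0+[a,b]v$ and $s=\sqrt{\theta\ell}\le\ell$.

Consider the event $\Omega^+(I[0,\ell])\setminus\Omega^+(I[-s,0])$. Its translates by $lsv$, for integers $0\le l\le\ell/s$, are disjoint up to null sets. Its probability is therefore at most $s/\ell$, and
$$\mathcal P_f\le s/\ell+\Pr\{\Omega^+(I[-s,s]),\ f(y_0)=-1\}.$$
If $y_0\in I[-s,s]$, the last probability is zero. Otherwise, apply (7) to the clusters $I[-s,s]$ and $\{y_0\}$ with $r=\theta$. The front is the whole segment, so $M\ge s/(128\theta)$. Since $s/\ell=\theta/s=\sqrt{\theta/\ell}$, the claim follows.

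**Step 3 (local width).** Fix $y\in K_2$ and $r>0$ such that $S=K_1\cap B(y,r)$ has diameter $\ell>0$. We first find a sphere through $y$ that contains a wide subset of $S$.

Take a segment of length $\ell$ in $S$. One of its two trisection points, $m$, satisfies $|y-m|\ge\ell/6$. Let $v$ be a unit direction of the segment with $\langle v,y-m\rangle\ge0$. Let $n$ be the unit vector bisecting the angle between $v$ and $y-m$, so that it makes an angle of at most $\pi/4$ with each. Define
$$\rho=\frac{|y-m|^2}{2\langle n,y-m\rangle},\qquad o=m+\rho n.$$
Then $|y-o|=\rho$ and $\ell/12\le\rho\le r$.

For $z\in S$ and $|s|\le\ell/20$, the point $x=m+(z-m)/100+sv$ lies in $S$ by convexity. At $s=\pm\ell/20$, we have $|x-m|\le0.06\ell$ and $\pm\langle x-m,n\rangle\ge\ell/40$. It follows that
$$|x-o|^2-\rho^2=|x-m|^2-2\rho\langle x-m,n\rangle$$
is positive at $s=-\ell/20$ and negative at $s=\ell/20$. For some intermediate $s$, the vector $\xi(z)=(x-o)/\rho$ has norm one.

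The set of these vectors has Gaussian width at least $(w(S)/100-\ell/20)/\rho$. We may thus choose a nonempty finite set $\Xi$ of unit vectors with
$$o+\rho\,\Xi\subset K_1,\qquad w(\Xi)\ge\frac{w(S)}{100r}-1.$$

Let $\xi_0=(y-o)/\rho$, let $G$ be an $N\times d$ standard Gaussian matrix independent of $f$, and put $A=\{z\in\mathbb R^N:f(\rho z/\sqrt N)=+1\}$. Isotropy, (2) and (3) give
$$\mathcal P_f\le\lim_{N\to\infty}\Pr\{G\,\Xi\subset A,\ G\xi_0\notin A\}.$$
Condition on $f$, and let $b=c_0[w(\Xi)-1]_+$. If $\gamma(A)\le\Phi(b/2)$, Lemma 10 bounds the conditional probability by $e^{-b^2/8}$. Otherwise, $\Pr\{G\xi_0\notin A\}\le1-\Phi(b/2)\le e^{-b^2/8}$. Optimizing over $y$ and $r$ gives $\mathcal P_f\le Ce^{-c\omega^2}$.

**Step 4.** The three bounds imply $\mathcal P_f\le Ce^{-c\Gamma}$. Also $\mathcal P_f\le1/2$, because $f(x_0)$ and $f(y_0)$ are exchangeable. After decreasing $c$, we obtain $\mathcal P_f\le e^{-c\Gamma}$. ■

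## Appendix D. Proof of Theorem 14

Let $T=\{\alpha(x-y):\alpha\ge0,\ x\in K_1,\ y\in K_2\}$, which is a closed convex cone. Define
$$p=\Pr\{\operatorname{gap}(g)\ge0\},\qquad\bar w=\mathbb E\sup_{t\in T,\ |t|=1}|\langle g,t\rangle|.$$
The set of scales $\mathcal R=\{2^l\theta:0\le l\le\lceil\log_2(\Delta/\theta)\rceil\}$ has at most $2\Gamma$ elements. For each $r\in\mathcal R$, each front $F_i(r)$ is covered by at most $e^u$ balls of radius $256r$.

**Step 1.** We show that $\bar w\le C\sqrt\Gamma$. Given $(x,y)\in K_1\times K_2$, choose $r\in\mathcal R$ with $r/2\le|x-y|\le r$. Then $x\in F_1(r)$. Classify the pair by $r$ and by a covering ball that contains $x$. There are at most $2\Gamma e^u$ classes.

Fix a pair $(x_*,y_*)$ in a class. Every pair of that class satisfies $|x-y_*|\le513r$ and $|y-x_*|\le513r$. Its vectors $(x-y)/r$ therefore form a subset $D$ of $B$ with $w(D)\le1026\,\omega$, and
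$$\mathbb E\sup_{t\in D}|\langle g,t\rangle|\le2w(D)+1\le C(\omega+1).$$
Every unit vector of $T$ is a vector from one of these sets multiplied by a factor in $[1,2]$. Taking the maximum over the classes and applying (F1) proves the claim.

**Step 2.** Let
$$T_0=\{t\in T:|t+t'|\le4\text{ for some }t'\in T\}.$$
We show that $T_0$ is covered by $e^{C\Gamma}$ balls of radius $C$.

For $t\in T_0\setminus\{0\}$, write $t=\alpha(x-y)$ and $t'=\alpha'(x'-y')$. Put $a=\alpha+\alpha'$ and $\lambda=\alpha/a$, and define
$$\bar x=\lambda x+(1-\lambda)x',\qquad\bar y=\lambda y+(1-\lambda)y'.$$
Then $\theta\le|\bar x-\bar y|=|t+t'|/a\le4/a$. If $4/a>\Delta$, then $|t|\le4$.

Otherwise, choose $r\in\mathcal R$ with $4/a\le r\le8/a$, and let $\kappa=\alpha r/8\le\lambda$. Both points $\bar x\pm\kappa(x-\bar x)$ lie on the segment $[x',x]$. Hence $\hat x=\bar x+\kappa(x-\bar x)$ belongs to $F_1(r)$. In the same way, $\hat y=\bar y+\kappa(y-\bar y)$ belongs to $F_2(r)$. Moreover,
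$$\frac8r(\hat x-\hat y)=t+\frac8r(1-\kappa)(\bar x-\bar y).$$
Thus $t$ is within distance 8 of $(8/r)(F_1(r)-F_2(r))$. Altogether, at most $1+2\Gamma e^{2u}$ balls of radius 4104 cover $T_0$.

**Step 3.** We show that $p\ge e^{-C\Gamma}$. Let $m=\lceil C\Gamma\rceil$ with $C$ large, and let $\Pi$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries. By (F3) and Step 1, with probability at least $3/4$,
$$|t|/2\le|\Pi t|\le2|t|\quad\text{for all }t\in T. \tag{8}$$
The set $H=\{v\in\mathbb R^m:|v|\le1,\ \operatorname{gap}(\Pi^\top v)\ge0\}$ has expected volume $p\operatorname{vol}(B)$. By Markov's inequality, we can fix $\Pi$ satisfying both (8) and $\operatorname{vol}(H)\le2p\operatorname{vol}(B)$.

By (8), the compact convex set $\Pi(K_1-K_2)$ avoids the origin. So $\Pi T$ is closed, and $H$, the intersection of its dual cone with $B$, is a convex body. Now (F4) gives
$$\operatorname{vol}\big((H-H)^\circ\big)\ge c^m\operatorname{vol}(B)/p. \tag{9}$$

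Let $z\in(H-H)^\circ$. Cone duality gives
$$\operatorname{dist}(\pm z,\Pi T)=\max_{v\in H}\langle\mp z,v\rangle\le1.$$
Choose $t_z,t_z'\in T$ with $|\Pi t_z-z|\le1$ and $|\Pi t_z'+z|\le1$. By (8), $|t_z+t_z'|\le4$, so $t_z\in T_0$. For any two such points, (8) also gives
$$|z_1-z_2|\le2+|\Pi(t_{z_1}+t_{z_2}')|\le2+2|t_{z_1}+t_{z_2}'|\le10+2|t_{z_1}-t_{z_2}|.$$
By Step 2, $(H-H)^\circ$ is a union of $e^{C\Gamma}$ sets of diameter at most $C$. Its volume is therefore at most $e^{C\Gamma}C^m\operatorname{vol}(B)$. Comparing this with (9) proves the claim.

**Step 4.** Let $x_0\in K_1$ and $y_0\in K_2$ be at distance $\theta$, and put $v_*=(x_0-y_0)/\theta$. Convexity gives $\operatorname{gap}(v_*)=\theta$, and the function $\operatorname{gap}$ is superadditive. With $p_1=\Pr\{\operatorname{gap}(g)\ge\theta\}$, a change of measure and the Cauchy–Schwarz inequality give
$$p\le\Pr\{\operatorname{gap}(g+v_*)\ge\theta\}=\mathbb E\big[1\{\operatorname{gap}(g)\ge\theta\}\,e^{\langle g,v_*\rangle-1/2}\big]\le\sqrt{e\,p_1}.$$
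Thus $p_1\ge e^{-C\Gamma}$. Both $K_1-y_0$ and $x_0-K_2$ lie in $T\cap\Delta B$, so $w(K)\le2\Delta\bar w$. Therefore
$$\mathcal V\ge\frac{\theta p_1}{4\Delta\bar w}\ge e^{-C\Gamma}.$$

**Step 5.** We turn to the Gaussian kernel. Place the origin at $y_0$. Since $w(K)\ge\Delta/\sqrt{2\pi}$, we have $\sigma\ge\Delta$. Multiplying the field by the positive function $\sigma e^{|x|^2/2\sigma^2}$ preserves its signs and turns it into
$$\sigma g_0+\langle g,x\rangle+R(x).$$
Here $g_0\sim N(0,1)$, $g$ and $R$ are independent, and $R$ is a centered Gaussian field with covariance $\sum_{l\ge2}\langle x,x'\rangle^l/(l!\,\sigma^{2l-2})$. We have $R(0)=0$, and on $K$,
$$\mathbb E(R(x)-R(x'))^2\le\sum_{l\ge2}\frac{l^2}{l!}\Big(\frac\Delta\sigma\Big)^{2l-2}|x-x'|^2\le5\Big(\frac\Delta\sigma\Big)^2|x-x'|^2.$$
By (F2), $\mathbb E\sup_K|R|\le2\sqrt5\,\Delta w(K)/\sigma\le\theta/8$. Hence $\sup_K|R|<\theta/4$ with probability at least $1/2$.

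On that event, both clusters are labeled correctly whenever $\operatorname{gap}(g)\ge\theta$ and
$$-\sigma g_0\in\max_{y\in K_2}\langle g,y\rangle+[\theta/4,\,3\theta/4].$$
When $\operatorname{gap}(g)\ge\theta$, this interval lies in $[0,\theta\langle g,v_*\rangle]$. Its conditional probability given $g$ is then at least $(\theta/2\sigma)\varphi(\langle g,v_*\rangle)$.

The Gaussian tail bound gives $\Pr\{\varphi(\langle g,v_*\rangle)<p_1/6\}\le\sqrt{2\pi}\,p_1/6\le p_1/2$. Since $\sigma\le160\Delta^2\bar w/\theta$, we conclude that
$$\mathcal P_f\ge\frac{\theta p_1^2}{48\sigma}\ge e^{-C\Gamma}.$$

**Step 6.** Finally, take a Poisson process of hyperplanes $\{x:\langle g,x\rangle=b\}$ in $\mathbb R^\infty$ with intensity $\gamma(dg)\,db/(2w(K))$, where $g$ is now an infinite standard Gaussian sequence. Let $f(0)$ be an independent fair sign, and let $f$ change sign across each hyperplane. This is an isotropic prior.

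Exactly one hyperplane meets the convex hull of $K$ with probability $1/e$. Given this, it separates the clusters with probability $2\mathcal V$, and the labels are then correct with probability $1/2$. Hence $\mathcal P_f\ge\mathcal V/e$. ■
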